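# Passivity based design of the reaching phase in sliding mode Load Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trip, Cucuzzella, De Persis, van der Schaft and Ferrara obtain optimal Load Frequency Control from a family of sliding manifolds on which the generation side is passive. The manifold is enforced by the suboptimal second order algorithm, whose gain must dominate a term that grows with the state and with the control itself. We ask when one constant gain can work from every initial state. We show that the algorithm is itself passive, and that its feedback interconnection with a strictly passive plant can be analyzed without an a priori bound on that term. For a lossless nonlinear network with voltage and turbine-governor dynamics and a bounded Lipschitz demand, this answers the question up to a marginal case. If the droop loop of every isolated area is asymptotically stable and the communication weights are small, some manifold of the family is reached in finite time by every solution, for all sufficiently large gains. If one of these loops is exponentially unstable, no manifold and no gain have this property. Under an explicit local inequality, a simple manifold works with arbitrary undirected communication. The choice of manifold matters: for identical areas with data and tuning taken from the original case study, a periodic solution off the manifold exists for every gain.

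## I. Introduction

Optimal Load Frequency Control (OLFC) restores the nominal frequency of a power network and allocates the generation at least cost. Energy based proofs of its stability are obstructed by the turbine and governor, which together are not passive. In [2], [3] this is handled by conditions on the parameters. Trip et al. [1] instead confine the generation side to a sliding manifold on which it becomes passive. Their manifolds $\sigma=\dot\sigma=0$ contain three free diagonal matrices, and every choice gives local convergence.

The manifold in [1] is enforced by the Suboptimal Second Order Sliding Mode (SSOSM) algorithm [4], which acts on the rate $w=\dot u$ of the governor set point. One writes $\ddot\sigma=\phi+Gw$, assumes a bound on $\phi$, and selects the amplitude $W$ of $w$ accordingly. However, $\phi$ depends on the state and on $u$, and their excursions depend on $W$. It is therefore unclear whether any constant gain makes the manifold globally attractive, and whether this depends on the manifold.

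This circularity is familiar in sliding mode control. The usual remedies change the controller, by varying or adapting the gain [5], [6], modifying the law for large $|u|$ [7], or using unbounded terms [8]. The constant gain algorithm is still analyzed under a global bound on $\phi$ (see [9] for a recent account). For several inputs, decoupled SSOSM controllers are known to converge when $G$ is in addition sufficiently diagonally dominant [10]. Here the algorithm is left unchanged, so that the set point keeps a fixed rate limit, and we use the freedom in the manifold instead.

### A. Main contributions

1. The SSOSM algorithm is passive from $\dot\sigma$ to $-w$. We deduce global finite time convergence for strictly passive linear plants, provided that $G$ is diagonal or the modulation factor of the algorithm is below one (Theorem 1). Without perturbations every $W>0$ works. A bounded perturbation, whose rate may grow linearly with the state, requires $W$ to exceed a threshold that is independent of the initial state.

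2. For the nonlinear network with a bounded Lipschitz demand, we locate the boundary of global reaching (Theorem 2). A suitable manifold, communication weights and constant gain exist if every area satisfies
$$\frac{K_{pi}}{R_i}<\frac{(T_{pi}+T_{ti})(T_{pi}+T_{gi})(T_{ti}+T_{gi})}{T_{pi}T_{ti}T_{gi}},\tag{1}$$
in the notation of Section II. They do not exist if (1) is strictly reversed in one area. Under a second local inequality, which the data of [1] satisfy, an explicit manifold works for every undirected communication graph.

3. Passivity on the manifold does not suffice. For identical areas with the tuning of [1], we construct a periodic solution for every $W>0$ (Theorem 3).

Several ingredients have precedents. Energy functions containing $|\sigma|$ are standard for the memoryless twisting algorithm [11]. The closest idea is that of Pisano and Orlov [12], who add such a term to the energy of the differentiated state to obtain asymptotic stability of a heat equation under twisting control. Storage functions of the differentiated state are studied in general in [13], and an energy function covering the reaching phase of first order sliding modes in mechanical systems is given in [14]. To our knowledge, the passivity of the SSOSM algorithm, which has memory, and the global results above are new.

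### B. Outline

Section II recalls the closed loop and states the objective. Section III treats the algorithm for a general plant, and Section IV designs the manifold. Section V contains the main result. Section VI revisits the case study of [1], and Section VII concludes.

## II. Power network model and control objective

We use the lossless model of [1]. Area $i\in\{1,\dots,n\}$, with neighbours $\mathcal N_i$, obeys
$$\begin{aligned}
\dot\delta_i&=f_i,\\
T_{pi}\dot f_i&=-f_i+K_{pi}(P_{ti}-P_{di}-F_i),\\
T_{Vi}\dot V_i&=\overline E_{fi}-(1-X_iB_{ii})V_i-X_i\sum_{j\in\mathcal N_i}B_{ij}V_j\cos(\delta_i-\delta_j),\\
T_{ti}\dot P_{ti}&=-P_{ti}+P_{gi},\\
T_{gi}\dot P_{gi}&=-f_i/R_i-P_{gi}+u_i,
\end{aligned}\tag{2}$$
where $F_i=-\sum_{j\in\mathcal N_i}B_{ij}V_iV_j\sin(\delta_i-\delta_j)$ is the exported power. The states are the angle, the frequency deviation, the voltage, the turbine power and the governor output. The time constants, the gains $K_{pi}$, the droop coefficients $R_i$ and the reactance differences $X_i$ are positive, and $\overline E_{fi}$ is constant. The susceptances satisfy $B_{ij}=B_{ji}<0$ and $B_{ii}\le\sum_{j\in\mathcal N_i}B_{ij}$. Symbols without the index $i$ denote vectors or diagonal matrices.

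**Assumption 1 (Demand).** The demand $P_d$ is a bounded and globally Lipschitz function of time. ⋄

Area $i$ has generation cost $\frac12\mathcal Q_iP_{ti}^2+\mathcal R_iP_{ti}$, with $\mathcal Q_i>0$. Let $\mathcal L$ be the Laplacian of a weighted undirected communication graph, and let $\Lambda=\mathcal Q\mathcal L\mathcal Q$. The controller state and the sliding function of [1] are given by
$$\begin{aligned}
T_\theta\dot\theta&=-\theta+P_t-(M_2+M_3)^{-1}M_1\mathcal Q\mathcal L(\mathcal Q\theta+\mathcal R),\\
\sigma&=M_1f+M_2(P_t-\theta)+M_3(P_g-\theta),
\end{aligned}\tag{3}$$
with diagonal matrices $M_1,M_3,T_\theta>0$ and $M_2\ge0$. The SSOSM algorithm is
$$\dot u_i=w_i=-\alpha_iW\operatorname{sgn}\left(\sigma_i-\tfrac12\sigma_{Mi}\right).\tag{4}$$
Here $\sigma_{Mi}(t)=\sigma_i(s)$, where $s\le t$ is the last instant with $\dot\sigma_i(s)=0$, and $s=0$ if there is none. Given a modulation factor $\alpha^*\in(0,1]$, one sets $\alpha_i=\alpha^*$ when $\sigma_i$ lies strictly between $\sigma_{Mi}/2$ and $\sigma_{Mi}$, and $\alpha_i=1$ otherwise.

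**Definition 1 (Solutions).** A solution is a locally Lipschitz trajectory on $[0,\infty)$ that satisfies the equations almost everywhere. The discontinuities are convexified: $\operatorname{sgn}0=[-1,1]$, and $\alpha_i\in[\alpha^*,1]$ when $\sigma_i=\sigma_{Mi}$. The value $u(0)$ is part of the initial state. ⋄

As in [1], we do not study existence or uniqueness. Our convergence statements apply to every solution.

**Objective 1 (Global reaching).** Every solution satisfies $\sigma=\dot\sigma=0$ from some finite time on. ⋄

With $x=(f,P_t,P_g,\theta)$, we can write
$$\dot x=\mathbf Ax+\mathbf Bu+p,\qquad \sigma=\mathbf Cx,\tag{5}$$
where $p$ collects the term $-T_p^{-1}K_p(P_d+F)$ and the constant term containing $\mathcal R$. We call $(\mathbf A,\mathbf B,\mathbf C)$ the *linear part*. It does not depend on the lines. Differentiating twice gives
$$\ddot\sigma=\phi+Gw,\qquad G=\mathbf{CB},\qquad \phi=\mathbf{CA}\dot x+\mathbf C\dot p.\tag{6}$$
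For the power network, $G=M_3T_g^{-1}$ is diagonal.

**Lemma 1 (Bounds on the perturbation).** Let Assumption 1 hold and let $\overline V=1+\max_i|\overline E_{fi}|$. For any input $u$, the box $\max_i|V_i|\le\overline V$ is forward invariant and is entered in finite time. Within this box,
$$|p|\le p_0,\qquad |\dot p|\le p_1+\ell|x|,\tag{7}$$
with constants $p_0,p_1,\ell$ that are independent of the initial state and of $u$.

*Proof.* At an index maximizing $|V_i|$, the conditions on the susceptances give $T_{Vi}\frac{d}{dt}|V_i|\le|\overline E_{fi}|-|V_i|$. This proves the first claim. In the box, $V$, $\dot V$ and $F$ are uniformly bounded, and $|\dot F|$ is at most a constant times $1+|f|$. ∎

## III. Passivity of the suboptimal algorithm

In this section (5) is a general plant with as many inputs as outputs, and $p$ is locally Lipschitz. In particular, $\sigma$ is continuously differentiable. The symbols $c$ and $C$ denote positive constants that may change between occurrences.

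**Lemma 2 (Passivity of the algorithm).** Consider one channel of (4), with the index omitted.

(a) Almost everywhere,
$$\frac{1+\alpha^*}{2}W\frac{d}{dt}|\sigma|\le-w\dot\sigma-\frac{1-\alpha^*}{2}W|\dot\sigma|.\tag{8}$$

(b) If $\sigma(t)\ne0$ and $|\sigma-\sigma(t)|\le|\sigma(t)|/4$ on $I=[t,t+\tau]$, then $|\int_Jw|\ge\alpha^*W\tau/3$ for some interval $J\subset I$.

*Proof.* (a) The inequality is trivial where $\dot\sigma=0$, and the times with $\sigma=0\ne\dot\sigma$ are countable. By symmetry, let $\sigma>0$ and $\dot\sigma\neq0$. The function $\sigma$ has been strictly monotone since $\sigma_M$ was recorded.

If $\dot\sigma>0$, then $\sigma>\sigma_M$ and $\sigma>\sigma_M/2$. Hence $w=-W$, and (8) is an equality. If $\dot\sigma<0$, then $0<\sigma<\sigma_M$. Except at isolated times, $w$ equals $-\alpha^*W$ or $W$. Thus $w\dot\sigma\le\alpha^*W|\dot\sigma|$, which is (8).

(b) Before the first zero of $\dot\sigma$ in $I$, the value $\sigma_M$ is constant and $\sigma$ is strictly monotone. So $\sigma-\sigma_M/2$ vanishes at most once there. From that zero on, $\sigma_M$ is a value taken by $\sigma$ in $I$, and
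$$\frac{\sigma-\sigma_M/2}{\sigma(t)}\ge\frac34-\frac58>0.$$
Therefore $I$ splits into at most three intervals, on each of which $w$ has constant sign and $|w|\ge\alpha^*W$. Take the longest. ∎

Part (b) limits how fast the algorithm can switch away from the manifold. As a result, a plant with stored energy cannot remain nearly at rest.

**Lemma 3 (Motion away from the manifold).** Let $W=1$, let $\mathbf B$ have full column rank, and let $w$ be generated from $\sigma$ by (4). Suppose that
$$\dot z=\mathbf Az+\mathbf Bw+e_1,\qquad\dot\sigma=\mathbf Cz+e_2,$$
and put $\mathcal S=\frac12z^T\mathbf Pz+\sum_ik_i|\sigma_i|$, with $\mathbf P>0$ and $k_i>0$. There is $\gamma>0$, depending only on the matrices, the $k_i$ and $\alpha^*$, with the following property. If $0<\tau\le1$, $\tau^2\le\mathcal S(t)$, and $|e_1|\le\gamma$, $|e_2|\le\gamma\tau$ on $I=[t,t+\tau]$, then $\max_I|z|\ge\gamma\tau$.

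*Proof.* Suppose that $|z|<\gamma\tau$ on $I$. If $\gamma^2\|\mathbf P\|\le1$, then $\sum_ik_i|\sigma_i(t)|\ge\tau^2/2$, so $|\sigma_i(t)|\ge c\tau^2$ for some $i$. On $I$, the function $\sigma_i$ varies by at most $(\|\mathbf C\|+1)\gamma\tau^2$. For small $\gamma$, Lemma 2(b) provides $J\subset I$ with $|\int_Jw_i|\ge\alpha^*\tau/3$. On the other hand,
$$\Big|\mathbf B\int_Jw\Big|=\Big|\int_J(\dot z-\mathbf Az-e_1)\Big|\le(3+\|\mathbf A\|)\gamma\tau .$$
Since $\mathbf B$ is injective, this is a contradiction for small $\gamma$. ∎

We also need a special case of the classical convergence result [4]. We repeat the argument because the memory is arbitrary at the time when we apply it.

**Lemma 4 (Small drift).** Consider one channel of (4) with $\alpha^*=1$. If $\ddot\sigma=\phi+Gw$, with constant $G>0$ and $|\phi|\le GW/4$ for $t\ge t_0$, then $\sigma$ vanishes from some finite time on.

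*Proof.* Where $\sigma\ne\sigma_M/2$, the acceleration has the sign of $w$ and a magnitude between $3GW/4$ and $5GW/4$. If $\dot\sigma$ had no zero after $t_0$, then $w$ would eventually be constant and $w\sigma\to+\infty$, contradicting (4).

Start from a zero of $\dot\sigma$ at which $\sigma=s\ne0$. The solution reaches $s/2$ with $\dot\sigma^2\le\frac54GW|s|$, and then stops within a distance $\frac56|s|$. The next extremum therefore lies between $s/2$ and $-s/3$, and it occurs within a time $C\sqrt{|s|}$. Summing these times gives a finite $T$ with $\sigma(T)=\dot\sigma(T)=0$.

A maximal interval with $\dot\sigma\ne0$ cannot begin at $\sigma=\dot\sigma=0$, because $\ddot\sigma$ would oppose $\dot\sigma$ on it. Hence, after $T$, we have $|\sigma|\le|\sigma_M|/3$ whenever $\sigma\dot\sigma>0$. It follows that $\max_{[T,t]}|\sigma|\le\frac13\max_{[T,t]}|\sigma|$, so $\sigma$ stays zero. ∎

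**Definition 2 (Strict passivity).** The triple $(\mathbf A,\mathbf B,\mathbf C)$ is strictly passive if $\mathbf B$ has full column rank and there are a symmetric $\mathbf P>0$ and a diagonal $\mathbf K>0$ such that
$$\mathbf{PA}+\mathbf A^T\mathbf P<0,\qquad\mathbf{PB}=\mathbf C^T\mathbf K.\tag{9}$$
Condition (9) says that, for $p=0$, the function $S=\frac12x^T\mathbf Px$ satisfies $\dot S\le-c|x|^2+u^T\mathbf K\sigma$ for all $x$ and $u$. ⋄

**Theorem 1 (Passivity theorem for the SSOSM algorithm).** Let $(\mathbf A,\mathbf B,\mathbf C)$ be strictly passive, and suppose that $G$ is diagonal or $\alpha^*<1$. There is $c_*>0$, depending only on the triple and on $\alpha^*$, with the following property. If
$$W>c_*\big(p_1+(1+\ell)p_0\big),\tag{10}$$
then every solution of (4), (5) that satisfies (7) for almost all large $t$ has $\sigma=\dot\sigma=0$ from some finite time on, and $x$ and $u$ are bounded. In particular, every $W>0$ suffices when $p=0$.

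*Proof.* The switching logic in (4) is unchanged by a positive scaling of $\sigma$. Dividing $x,u,w,p$ by $W$, we may thus assume
$$W=1,\qquad p_1+(1+\ell)p_0<\varepsilon:=1/c_*\le1 .$$
Enlarging $p_0$ slightly, we may also assume $p_0>0$. All constants below depend only on the matrices in (9) and on $\alpha^*$, and $\varepsilon$ is taken small in terms of them. "Eventually" means after a time that may depend on the solution.

*Step 1: an energy balance.* Let (7) hold from $t_0$ on, and define $y$ by $\dot y=\mathbf Ay+p$, $y(t_0)=0$. Since $\mathbf A$ is Hurwitz, $|y|+|\dot y|\le Cp_0$. The variable $z=\dot x-\dot y=\mathbf A(x-y)+\mathbf Bu$ satisfies
$$\dot z=\mathbf Az+\mathbf Bw,\qquad\dot\sigma=\mathbf Cz+\mathbf C\dot y .$$
The term $\dot p$, which is not yet known to be bounded, does not appear here. As $|w_i|\le1$, eventually $|z|+|\dot z|\le C$. Put
$$\Psi=\frac{1+\alpha^*}{2}\sum_i\mathbf K_{ii}|\sigma_i|,\qquad\mathcal S=\tfrac12z^T\mathbf Pz+\Psi .$$
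By (8) and (9),
$$\dot{\mathcal S}\le-c|z|^2+w^T\mathbf K(\mathbf Cz-\dot\sigma)\le-c|z|^2+C_0p_0.\tag{11}$$

*Step 2: eventually $\mathcal S\le Cp_0$.* Let $C_1\ge1$ be a constant to be fixed, and let $\varepsilon\le1/C_1$. Suppose that $\mathcal S(t)\ge C_1p_0$, and put $\tau=\min\{1,\sqrt{\mathcal S(t)}\}$. Then $\tau^2\ge C_1p_0$, so $|\mathbf C\dot y|\le C\sqrt\varepsilon\,\tau\le\gamma\tau$ for small $\varepsilon$.

Lemma 3 gives a point of $[t,t+\tau]$ where $|z|\ge\gamma\tau$. Because $|\dot z|\le C$, we have $|z|\ge\gamma\tau/2$ on a subinterval of length $c\tau$. Integrating (11) yields
$$\mathcal S(t+\tau)-\mathcal S(t)\le-2c_1\tau^3+C_0p_0\tau,$$
with $c_1>0$ independent of $C_1$. Fix $C_1\ge C_0/c_1$. The right side is then at most $-c_1(C_1p_0)^{3/2}$.

Advance time by such a step when $\mathcal S\ge C_1p_0$, and by a unit step otherwise. After finitely many steps, $\mathcal S<C_1p_0$. By (11), $\mathcal S$ rises by at most $C_0p_0$ during any step. Hence $\mathcal S\le(C_1+C_0)p_0$ at the end of every later step, and $\mathcal S\le(C_1+2C_0)p_0$ in between. So eventually
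$$|\sigma|\le Cp_0,\qquad|\dot x|\le C\sqrt{p_0}.\tag{12}$$

*Step 3: the drift becomes small.* The matrix $\mathbf KG=\mathbf B^T\mathbf{PB}$ is symmetric and positive definite, so $G$ is invertible. Let $\zeta=x-\mathbf BG^{-1}\sigma$. Then $\mathbf C\zeta=0$, and therefore $\zeta^T\mathbf{PB}=0$. Consequently, eventually
$$\frac{d}{dt}\tfrac12\zeta^T\mathbf P\zeta=\zeta^T\mathbf P\big(\mathbf A\zeta+\mathbf{AB}G^{-1}\sigma+p\big)\le-c|\zeta|^2+Cp_0|\zeta|.$$
Thus eventually $|x|\le Cp_0$, and $u$ is bounded by (5) and (12). From (6), (7) and (12), eventually
$$|\phi|\le C(\sqrt{p_0}+p_1+\ell p_0)\le C\sqrt\varepsilon.$$

*Step 4: finite time convergence.* If $\alpha^*=1$, then $G$ is diagonal with positive entries. For small $\varepsilon$, Lemma 4 applies to each channel.

If $\alpha^*<1$, put $\mathcal U=\frac12\dot\sigma^T\mathbf KG^{-1}\dot\sigma+\Psi$. The matrix $\mathbf KG^{-1}=\mathbf K(\mathbf KG)^{-1}\mathbf K$ is symmetric and positive definite. For small $\varepsilon$, eventually $\mathcal U\le1$ by (12), and (8) gives
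$$\dot{\mathcal U}\le-\frac{1-\alpha^*}{2}\sum_i\mathbf K_{ii}|\dot\sigma_i|+C\sqrt\varepsilon\,|\dot\sigma|\le-c|\dot\sigma|.$$
When $\mathcal U(t)>0$, apply Lemma 3 to the triple $(0,G,I)$, with $z=\dot\sigma$, $e_1=\phi$, $e_2=0$ and $\tau=\sqrt{\mathcal U(t)}$. Since $|\ddot\sigma|\le C$, we obtain $\int_t^{t+\tau}|\dot\sigma|\ge c\tau^2$. Hence $\mathcal U(t+\tau)\le(1-c)\,\mathcal U(t)$. The lengths of successive steps are summable, so $\mathcal U$ reaches zero in finite time. Being nonincreasing, it stays zero. ∎

**Remark 1 (Unequal gains and twisting).** Gains $W_i=d_iW$ are covered by replacing $\mathbf B$ and $\mathbf K$ with $\mathbf BD$ and $\mathbf KD$, where $D=\operatorname{diag}(d_i)>0$. For $\alpha^*<1$, the proof uses only the scaling invariance, the bound $|w_i|\le W$ and Lemma 2. It therefore also applies to the twisting law
$$w_i=-W\Big(\frac{1+\alpha^*}{2}\operatorname{sgn}\sigma_i+\frac{1-\alpha^*}{2}\operatorname{sgn}\dot\sigma_i\Big).\quad ⋄$$

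## IV. Design of the sliding manifold

Every choice in (3) makes the map from $-f$ to $P_t$ passive on the manifold [1, Lemma 6]. Theorem 1 asks for a second passivity property, from $u$ to $\sigma$. We give two designs that provide it.

**Lemma 5 (The droop manifold).** Let $\epsilon_i=K_{pi}T_{gi}/(R_iT_{pi})$ satisfy
$$\epsilon_i\,(4+T_{gi}/T_{pi})<2\qquad\text{for all }i.\tag{13}$$
Let all areas use the same $T_\theta\ge\frac12\max_iT_{gi}$, and take $M_1=R^{-1}$, $M_2=0$, $M_3=I$, that is,
$$\sigma=R^{-1}f+P_g-\theta.\tag{14}$$
Then the linear part is strictly passive for every $\mathcal L$ and $\mathcal Q$.

*Proof.* Set $p=0$, $v=T_\theta\dot\theta$, $\nu=R^{-1}\Lambda\theta$ and $\beta_i=1-T_{gi}/T_\theta\in[-1,1]$. Then $P_t-\theta=v+\nu$, and
$$\begin{aligned}
T_{ti}\dot P_{ti}&=\sigma_i-f_i/R_i-v_i-\nu_i,\\
T_{gi}\dot\sigma_i&=u_i-\sigma_i-(1-\epsilon_i)P_{ti}+\nu_i+\beta_iv_i-\epsilon_if_i/K_{pi}.
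\end{aligned}$$
With $\mathbf K_{ii}=R_i/(1-\epsilon_i)>0$, consider the positive definite form
$$S=\frac12\sum_i\Big(\frac{T_{pi}}{K_{pi}}f_i^2+R_iT_{ti}P_{ti}^2+R_iT_\theta\theta_i^2+\mathbf K_{ii}T_{gi}\sigma_i^2\Big)+T_\theta\,\theta^T\Lambda\theta .$$
The first three terms under the sum have total derivative
$$\sum_i\Big(-\frac{f_i^2}{K_{pi}}+R_iP_{ti}\sigma_i-R_i(v_i+\nu_i)^2\Big)-\theta^T\Lambda\theta,$$
and the last term of $S$ has derivative $2\sum_iR_iv_i\nu_i$. The products $P_{ti}\sigma_i$ cancel by the choice of $\mathbf K$. We obtain
$$\dot S=u^T\mathbf K\sigma-\theta^T\Lambda\theta-\sum_i\mathbf K_{ii}q_i,$$
$$q_i=\sigma_i^2-\sigma_i\Big(\nu_i+\beta_iv_i-\frac{\epsilon_if_i}{K_{pi}}\Big)+(1-\epsilon_i)\Big(\nu_i^2+v_i^2+\frac{f_i^2}{R_iK_{pi}}\Big).$$
Completing squares shows that $q_i$ is positive definite in $(\sigma_i,\nu_i,v_i,f_i)$ if $4(1-\epsilon_i)>1+\beta_i^2+\epsilon_iT_{gi}/T_{pi}$. This follows from (13).

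Now add $-\mu\sum_iT_{pi}f_iP_{ti}/K_{pi}$ to $S$. Its derivative is $-\mu|P_t|^2$, plus $\mu$ times a linear combination of products of $f_i$ with $P_{ti},\sigma_i,\nu_i,v_i,f_i$. For small $\mu>0$ the storage remains positive definite, and the dissipation becomes positive definite in $(f,P_t,\sigma,v,\nu)$. These variables determine $x$, so (9) holds. ∎

On the manifold (14), the generation side coincides with the first order scheme of [2] that motivates the construction in [1, Remark 4].

For the second design, consider an isolated area without communication, and omit its index. Its transfer function from $u$ to $\sigma$ is $H=N/\Delta$, where
$$\begin{aligned}
\Delta(s)&=(T_ps+1)(T_ts+1)(T_gs+1)+K_p/R=:a_3s^3+a_2s^2+a_1s+a_0,\\
N(s)&=K_pM_1+(T_ps+1)\big(M_3T_ts+(M_2+M_3)\chi(s)\big),
\end{aligned}\tag{15}$$
and $\chi(s)=T_\theta s/(T_\theta s+1)$. The polynomial $\Delta$ describes the droop loop. Since $a_1a_2-a_3=(T_p+T_t)(T_p+T_g)(T_t+T_g)$, condition (1) is the Routh–Hurwitz condition $a_1a_2>a_0a_3$.

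**Lemma 6 (A manifold for all stable droop loops).** Let (1) hold in every area. Take $M_2=0$ and, in each area,
$$M_3=\frac1{T_t},\qquad M_1=\frac{T_p^2(T_t+T_g)\,a_0}{K_p\,a_2^2}.$$
If first the $T_{\theta i}$ and then $\|\mathcal L\|$ are chosen sufficiently small, the linear part is strictly passive.

*Proof.* First let $\mathcal L=0$ and consider one area. Put $b=T_pa_2-a_3=T_p^2(T_t+T_g)$ and $h=a_1-a_0a_3/a_2>0$. Then
$$N=N_0+(T_ps+1)\chi/T_t,\qquad N_0=ba_0/a_2^2+s+T_ps^2.$$
At $s=j\omega$, using $a_1-a_3\omega^2=h+\frac{a_3}{a_2}(a_0-a_2\omega^2)$, we find
$$Z(\omega):=\operatorname{Re}\big(N_0\overline\Delta\big)=\frac{b}{a_2^2}(a_0-a_2\omega^2)^2+h\omega^2>0 .$$
The function $\rho(\omega)=|jT_p\omega+1|\,|\Delta(j\omega)|/(T_tZ(\omega))$ is continuous, and it tends to $T_g/(T_t+T_g)<1$ as $|\omega|\to\infty$. Since $|\chi(j\omega)|\le\min\{1,T_\theta|\omega|\}$, we have $\sup_\omega|\chi|\rho<1$ for small $T_\theta$. Therefore
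$$\operatorname{Re}H(j\omega)\ge\frac{(1-|\chi|\rho)Z}{|\Delta|^2}\ge\frac{c}{1+\omega^2}.$$

The state matrix of the area is Hurwitz, because its eigenvalues are $-1/T_\theta$ and the roots of $\Delta$. Hence $H$ is strictly positive real. By the Meyer–Kalman–Yakubovich lemma [15, Sec. 3.5], every realization of a strictly proper, strictly positive real function with a Hurwitz state matrix satisfies (9) with $\mathbf K=1$, whether or not it is minimal.

A block diagonal $\mathbf P$ now gives (9) for all areas together. Finally, $\mathcal L$ enters only $\mathbf A$, so the strict inequality in (9) persists for small $\|\mathcal L\|$. ∎

The smallness of $\|\mathcal L\|$ restricts the weights of the communication graph, but not its topology.

## V. Global analysis and main result

On the manifold, the turbine equation becomes
$$M_3T_t\dot P_t=-(M_2+M_3)(P_t-\theta)-M_1f.\tag{16}$$
Together with the equations for $f$ and $\theta$, this is a linear system forced by $p$. Let $\Gamma=M_1^{-1}(M_2+M_3)$. Following [1], define
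$$\begin{aligned}
S_0(f,P_t,\theta)&=\tfrac12\big(f^TK_p^{-1}T_pf+P_t^TM_1^{-1}M_3T_tP_t+\theta^T\Gamma T_\theta\theta\big),\\
D_0(f,P_t,\theta)&=f^TK_p^{-1}f+(P_t-\theta)^T\Gamma(P_t-\theta)+\theta^T\Lambda\theta .
\end{aligned}$$
For $p=0$, direct differentiation gives $\dot S_0=-D_0$. If $D_0$ vanishes along a solution of this unforced system, then $f=0$, hence $P_t=0$, and hence $\theta=0$. The unforced system is thus exponentially stable. By Lemma 1, every solution that remains on the manifold has bounded $f$.

**Theorem 2 (Main result: global reaching with a constant gain).** Let Assumption 1 hold, and consider (2)–(4) with arbitrary lines and any $\alpha^*\in(0,1]$.

(a) Suppose that (1) holds in every area and the design of Lemma 6 is used, or that (13) holds and the design of Lemma 5 is used. Then there is $W^*$ such that Objective 1 is achieved for every $W>W^*$. Moreover, $f,V,P_t,P_g,\theta$ and $u$ are bounded along every solution.

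(b) Suppose that (1) is strictly reversed in some area $i$. Then for every $W$ there is a nonempty open set of initial states from which $f_i$ is unbounded under every input with $|\dot u_i|\le W$. From these states no solution of (2)–(4) eventually remains on the manifold, whatever the choice of $M_1,M_2,M_3,T_\theta$ and $\mathcal L$.

*Proof.* (a) The linear part is strictly passive and $G$ is diagonal. By Lemma 1, every solution has bounded $V$ and eventually satisfies (7), with the same constants. Theorem 1 applies with $W^*=c_*(p_1+(1+\ell)p_0)$.

(b) The vector $x_i=(f_i,P_{ti},P_{gi})$ obeys $\dot x_i=A_ix_i+b_iu_i+\pi_i$, where $\pi_i$ is a part of $p$ and the eigenvalues of $A_i$ are the roots of $\Delta$. By the Routh criterion, one of them, $\lambda$, has positive real part. Let $q^*$ be a corresponding left eigenvector, and put $\xi=q^*(x_i+b_iu_i/\lambda)$. Then
$$\dot\xi=\lambda\xi+q^*(\pi_i+b_i\dot u_i/\lambda).$$
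If $\max_j|V_j(0)|<\overline V$, Lemma 1 bounds the last term for all $t\geq0$ by a constant $C$ independent of the initial state. If also $|\xi(0)|>C/\operatorname{Re}\lambda$, then $\xi$ grows exponentially. Were $f_i$ bounded, then $u_i$, $P_{gi}$, $P_{ti}$, and hence $\xi$, would grow at most linearly. So $f_i$ is unbounded, which is impossible for a solution that eventually remains on the manifold. ∎

The designs do not use the line data, but the threshold $W^*$ depends on them and on the bounds for the demand. The case of equality in (1) is left open.

For a constant demand, let $\overline P^{opt}$ be the economic dispatch. It is characterized by $\mathbf 1^T\overline P^{opt}=\mathbf 1^TP_d$ and $\mathcal Q\overline P^{opt}+\mathcal R\in\operatorname{span}\mathbf 1$.

**Corollary 1 (Consequences for OLFC).** In the setting of Theorem 2(a), let $W>W^*$ and let $P_d$ be constant.

(a) Let the communication graph be connected. Along every solution, either $f\to0$ and $P_t\to\overline P^{opt}$, or $(\overline P^{opt}-P_d)^T\delta\to+\infty$. In particular, OLFC is achieved by every solution with bounded angle differences, and by every solution if $\overline P^{opt}=P_d$.

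(b) If $\mathcal L=0$, then $f\to0$ along every solution.

*Proof.* The network potential
$$U=\sum_i\Big(\frac{1-X_iB_{ii}}{2X_i}V_i^2-\frac{\overline E_{fi}}{X_i}V_i\Big)+\sum_{\text{lines }\{i,j\}}B_{ij}V_iV_j\cos(\delta_i-\delta_j)$$
is bounded along solutions and satisfies $\dot U=F^Tf-\sum_iT_{Vi}\dot V_i^2/X_i$. Take $\overline P=\overline P^{opt}$ in (a) and $\overline P=P_d$ in (b). In both cases $\mathcal L(\mathcal Q\overline P+\mathcal R)=0$. After the reaching time, the function
$$\mathcal J=S_0(f,P_t-\overline P,\theta-\overline P)+U-(\overline P-P_d)^T\delta$$
therefore satisfies $\dot{\mathcal J}\le-D_0(f,P_t-\overline P,\theta-\overline P)$.

The first two terms of $\mathcal J$ are bounded. Hence either $(\overline P-P_d)^T\delta\to+\infty$, or $D_0$ is integrable. In the latter case, Barbalat's lemma gives $f\to0$, $P_t-\theta\to0$ and $\Lambda(\theta-\overline P)\to0$. This proves (b).

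In (a), boundedness of $\ddot f$ also gives $\dot f\to0$. Since $\mathbf 1^TF=0$, we get $\mathbf 1^T(P_t-\overline P^{opt})\to0$. By connectivity, $\mathcal Q(P_t-\overline P^{opt})$ approaches $\operatorname{span}\mathbf 1$, and so $P_t\to\overline P^{opt}$. Finally, $(\overline P^{opt}-P_d)^T\delta$ depends only on the angle differences. ∎

**Remark 2 (Comparison with [1] and [16]).** The convergence theorem of [1] assumes a bound on $\phi$ and an initial state near an equilibrium. Corollary 1 needs neither, although part (a) does not exclude a permanent loss of synchronism. Part (b) parallels the global convergence of decentralized integral control in [16], here with turbine-governor dynamics and a rate limited set point. ⋄

## VI. Case study

The four areas in [1] have $\epsilon_i<0.19$, $T_{gi}/T_{pi}<0.004$, $T_{gi}\le0.081$ and $T_\theta=0.33$. Theorem 2(a) therefore applies to that network if the manifold (14) is used. The tuning actually chosen in [1] is
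$$M_1=3I,\quad M_2=I,\quad M_3=0.1I,\quad T_\theta=0.33I,\quad\alpha^*=1,\tag{17}$$
and its first area has
$$T_p=21,\quad T_t=0.3,\quad T_g=0.08,\quad K_p=120,\quad R=2.5.\tag{18}$$

**Theorem 3 (Oscillations for every gain).** Consider any network of areas with the data (18), equal costs and equal constant demands, controlled with the tuning (17). For every $W>0$ there is a periodic solution that never meets the manifold $\sigma=\dot\sigma=0$. Its angle differences vanish, its angular frequency lies in $(3,3.6)$, and the first harmonic of each $f_i$ has amplitude greater than $0.55\,W$.

*Proof.* We use the classical method of forcing the plant with a square wave and checking the switching conditions; see [17] for its use with second order sliding modes.

*Step 1: the forced response.* Let all areas have the same $\delta_i,f_i,P_{ti},P_{gi},\theta_i,u_i$. Then the flows and the communication term vanish, and $V$ can be taken at its equilibrium. Deviations from $f=0$, $P_t=P_g=\theta=u=P_d$ obey (15), with
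$$\Delta=0.504s^3+8.004s^2+21.38s+49,\qquad N=360+(21s+1)(0.03s+1.1\chi).$$
For $\omega\in[3,3.6]$, apply $w=W\operatorname{sgn}\sin\omega t$ and take the periodic response with zero mean. Write $\tau=\omega t$ and $H(j\omega)=|H(j\omega)|e^{-j\psi}$. Then
$$\sigma=\frac{4W|H(j\omega)|}{\pi\omega}\,r(\tau),\qquad r(\tau)=-\cos(\tau-\psi)+e(\tau),$$
$$e(\tau)=-\frac1{|H(j\omega)|}\sum_{k=3,5,\dots}\frac{\operatorname{Re}\big(H(jk\omega)e^{jk\tau}\big)}{k^2}.$$

*Step 2: the first harmonic.* On the imaginary axis $|\chi-\frac12|=\frac12$, and
$$|\Delta(j\Omega)|^2=0.504^2\,\Omega^6+42.512976\,\Omega^4-327.2876\,\Omega^2+2401 .$$
For $\Omega\ge3$ this expression is increasing and is at least $0.504^2\Omega^6$. On $[3,3.6]$ we thus have $|\Delta(j\omega)|<77$, while
$$\operatorname{Re}N(j\omega)\ge360-21\omega(0.03\omega+0.55)>310.$$
Hence $|H(j\omega)|>4$. Furthermore, $N(j\omega)$ lies in the first quadrant and $\Delta(j\omega)$ in the second, so we may take $\psi\in(0,\pi)$. At the endpoints, to the digits shown:

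| $\omega$ | $N(j\omega)$ | $\Delta(j\omega)$ | $-\cos\psi$ |
|---|---|---|---|
| $3$ | $320.2+34.9j$ | $-23.04+50.53j$ | $0.314$ |
| $3.6$ | $311.5+49.3j$ | $-54.73+53.45j$ | $0.597$ |

*Step 3: the higher harmonics.* We have
$$sN-1.25\Delta=1.575s^2+333.825s-61.25+(23.1s^2+1.1s)\big(\chi-\tfrac12\big).$$
For $s=j\Omega$ with $\Omega\ge9$, the modulus of this expression is at most $51.1\,\Omega^2$. Therefore
$$\Big|H(j\Omega)-\frac{1.25}{j\Omega}\Big|\le\frac{102}{\Omega^2}.$$
Over odd $k\ge3$, the sums of $k^{-2}$, $k^{-3}$ and $k^{-4}$ are below $0.234$, $0.052$ and $0.015$. Over the same range, $\sum_k\sin(k\tau)/k=\frac\pi4\operatorname{sgn}\sin\tau-\sin\tau$ has modulus at most $\pi/4$. It follows that
$$\begin{aligned}
|e|&\le\tfrac14\big(\tfrac{1.25}{3}\cdot0.052+\tfrac{102}{9}\cdot0.015\big)<0.05,\\
|e'|&\le\tfrac14\big(\tfrac{1.25}{3}\cdot0.234+\tfrac{102}{9}\cdot0.052\big)<0.2,\\
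|e''|&\le\tfrac14\big(\tfrac{1.25}{3}\cdot\tfrac\pi4+\tfrac{102}{9}\cdot0.234\big)<0.75,
\end{aligned}$$
the last bound holding almost everywhere. Zeros of $r'$ can occur only on the two arcs where $|\sin(\tau-\psi)|\le0.2$. There $|\cos(\tau-\psi)|>0.97$, so $r'$ is strictly monotone on each arc. Thus $r$ has exactly two critical points per period. They are a distance $\pi$ apart and have nonzero values, because $r(\tau+\pi)=-r(\tau)$.

*Step 4: the switching condition.* The continuous function $g(\omega)=r(0)-\frac12\max r$ differs from $-\cos\psi-\frac12$ by at most $0.075$. The table gives $g(3)<0<g(3.6)$, so $g$ has a zero in $(3,3.6)$. At this zero $|\cos\psi|\le0.575$, and hence $r'(0)<-0.8+0.2<0$.

Consequently, $r$ attains its maximum at some $\tau_0\in(-\pi,0)$, decreases until $\tau_0+\pi$, and crosses half of its maximum at $\tau=0$. Law (4) produces $w=-W$ on $(\tau_0,0)$ and $w=W$ on $(0,\tau_0+\pi)$. By antisymmetry, it reproduces the applied square wave over the whole period. Started at a maximum of $\sigma$, the forced response is therefore a closed loop solution. Since $f_i$ has zero mean, $\delta_i$ is periodic too.

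The transfer function from $u_i$ to $f_i$ is $K_p/\Delta$. So the first harmonic of $f_i$ has amplitude $480W/(\pi\omega|\Delta(j\omega)|)>0.55\,W$. ∎

**Remark 3 (The role of the gain).** Theorem 3 is consistent with the local result of [1]. It shows that, in this example, no gain makes the assumed bound on $\phi$ and the gain condition hold together along all solutions. Raising $W$ enlarges the periodic orbit but does not remove it. We make no claim about the stability of this orbit. On the same network, with connected communication and a sufficiently large gain, the manifold (14) yields OLFC along every solution, by Corollary 1(a) with $\overline P^{opt}=P_d$. ⋄

## VII. Conclusions

The SSOSM algorithm is passive, so passivity can guide the design of the reaching phase as well as of the sliding motion. For the lossless network with a bounded Lipschitz demand, a sliding function that makes the linear part strictly passive is driven to zero along every solution by one sufficiently large constant gain. Such a design exists when all isolated droop loops are asymptotically stable. When one of them is exponentially unstable, no rate limited set point can work globally. Open questions are the marginal case, explicit and locally computable values of $W^*$, and the extension to the primal-dual variant of [1].
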